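\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathsf{E}}

\begin{document}
\title{Nearly Exact Domains of Attraction for Discrete-time SIS Social Contagion Processes on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Liang, Cui and Liu gave explicit domains of attraction for the discrete-time Susceptible-Infected-Susceptible (SIS) model on weighted directed hypergraphs. Their domains are cubes, require row-sum conditions, and may cover little of the true domain. For hyperedges of any order, under the step-size condition that makes the model monotone, we construct domains that contain these cubes and are exact up to a relative change $\eps$ of the recovery rates. If the healthy state is linearly stable, every state from which the contagion dies out at the reduced rates $(1-\eps)\delta_i$ is certified by an explicit, polynomially bounded number of iterations. This requires $\eps>\eps_0$, where $\eps_0$ is of second order in the sampling period and is independent of the network size and the infection rates. A two-sided version holds for linearly stable endemic equilibria that persist under the change of rates. Examples show that the number of iterations is optimal up to logarithmic factors when $\eps\geq2\eps_0$. We also prove that $\eps_0$ cannot be replaced by zero. For every small sampling period, there are hypergraphs of order three on which an open set of states oscillates forever, and others on which a fixed tolerance requires $\exp(cn^{1/3})$ iterations for $n$ agents.

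\section{Introduction}
Opinions and behaviors often pass to an individual through a group rather than through a single contact. Hypergraph models describe this reinforcement, and they predict bistability: with the same rates, a small seed disappears while a large one becomes endemic \cite{iacopini}. The reproduction number then no longer decides whether an outbreak occurs. One has to know the domains of attraction of the equilibria.

Cisneros-Velarde and Bullo \cite{cisneros} established bistability for the networked model in continuous time. Liang, Cui and Liu \cite{liang} treated the discrete-time model and obtained explicit domains of attraction from the tensor estimates of \cite{cui}. Their Theorem~1 concerns hyperedges of order at most three. If the third-order tensor is irreducible and $\delta_i>\sum_j\beta_{ij}$ for every $i$, it gives the healthy state the domain
\begin{equation}\label{old}
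\max_i x_i(0)<\min_i\frac{\delta_i-\sum_j\beta_{ij}}{\sum_{j,k}\beta_{ijk}}.
\end{equation}
Their Theorems 3, 5 and 6 give similar cubes for endemic equilibria and for higher orders. The radius is set by the worst agent, and nothing is said about the states outside the cube. More recent tensor methods \cite{cui26} also provide guaranteed inner bounds.

Two other lines of work are close to ours. An inner estimate can be enlarged by iterating the map, and its preimages exhaust the true domain in the limit \cite{balint,serry}. For monotone systems, domains of attraction can be compared across parameter values \cite{sootla}, and single trajectories can serve as certificates \cite{sootla,galarza}. We are not aware of an a priori bound in this literature, polynomial in the dimension, on the number of iterations needed. Monotonicity alone does not supply one, since monotone maps can have very long orbits \cite{just}.

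Our contributions are as follows. (1) We replace the row-sum conditions of \cite{liang} by linear stability and remove the irreducibility of the higher-order tensors. (2) Under the stronger of the two step-size conditions of \cite{liang}, we prove that an explicit number of iterations captures the true domain up to a relative tolerance $\eps>\eps_0=O(h^2)$ in the recovery rates (Theorems \ref{healthy} and \ref{endemic}; the endemic case assumes that the equilibrium persists under this change). (3) We show that this number has the right order up to logarithms for $\eps\ge2\eps_0$, and that some positive lower limit on $\eps$ is necessary for a polynomial bound (Proposition \ref{lower} and Theorem \ref{floor}).

\textit{Notations:} The agents are $\mathcal N=\{1,\dots,n\}$, with $n\geq2$. Vector inequalities are componentwise, and $a\ll b$ means $a_i<b_i$ for all $i$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. We write $\|\cdot\|$ for the maximum norm and $\|y\|_v=\max_i|y_i|/v_i$ for $v\gg\zero$. The spectral radius is $\rho(\cdot)$, and $|A|$ is the entrywise absolute value. For a tensor $A$ of order $k$, $(Ax^{k-1})_i=\sum A_{ii_2\dots i_k}x_{i_2}\cdots x_{i_k}$.

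\section{Preliminaries and Model Setup}
\subsection{Network model}
Let every hyperedge have one tail and at most $r\ge2$ heads. The model of \cite{liang} is
\begin{equation}\label{model}
x(t+1)=F(x(t)),\qquad F_i(x)=(1-d_i)x_i+(1-x_i)p_i(x),\qquad x(0)\in[0,1]^n,
\end{equation}
where
\[
d_i=h\delta_i,\qquad p(x)=h\Big(\cB x+\sum_{k=3}^{r+1}\cF_kx^{k-1}\Big).
\]
Here $h>0$ is the sampling period, $\cD=\mathsf{diag}(\delta_i)$ holds the recovery rates, $\cB=[\beta_{ij}]$ the pairwise infection rates, and $\cF_k$ the rates of order $k$. Put $\underline d=\min_id_i$ and $\bar d=\max_id_i$. The following assumptions are those of \cite{liang}.

\begin{assumption}\label{a1}
All $\delta_i$ are positive, $\cB$ is non-negative and irreducible, and all $\cF_k$ are non-negative.
\end{assumption}
\begin{assumption}\label{a2}
For all $i\in\mathcal N$: (a) $d_i\leq1$ and $p_i(\one)\leq1$; (b) $d_i+p_i(\one)<1$.
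\end{assumption}

\begin{lemma}\label{basic}
Under Assumptions \ref{a1} and \ref{a2}a, $F$ maps $[0,1]^n$ into itself. If Assumption \ref{a2}b holds, then $F$ is monotone on $[0,1]^n$, and
\[
F(x)\geq(I-h\cD)x,\qquad F(x)\geq Cx,\qquad C:=I-h\cD-\mathsf{diag}(p(\one))+h\cB.
\]
\end{lemma}
\begin{proof}
The number $F_i(x)$ is a convex combination of $1-d_i$ and $p_i(x)$. The other claims follow from \eqref{model} and from $F_i=(1-d_i-p_i)x_i+p_i$.
\end{proof}

Under Assumption \ref{a2}b, $C$ is non-negative and irreducible, with positive diagonal and row sums below one. Fix $m\geq1$ with $C^m\gg0$ and let $\kappa\in(0,1)$ be the least entry of $C^m$. Then
\begin{equation}\label{harnack}
x(t+m)\geq\kappa\|x(t)\|\one .
\end{equation}
One may take for $m$ the diameter of the graph of $\cB$. If $c$ is the least positive entry of $C$, then $\ln(1/\kappa)\le m\ln(1/c)$.

\subsection{Perturbed recovery rates}
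For $0<\eps<1$, let $F^+$ and $F^-$ be the map $F$ with $\cD$ replaced by $(1-\eps)\cD$ and by $\cD/(1-\eps)$, respectively. Thus $F^-\leq F\leq F^+$ and $F^+_i(x)=F_i(x)+\eps d_ix_i$. Under Assumption \ref{a2}b define
\begin{equation}\label{eps0}
\eps_0=1-\Big(1-\Big(\frac{\bar d}{2-\bar d}\Big)^2\Big)^{r(r-1)/2}.
\end{equation}
For $r=2$ this is $(\bar d/(2-\bar d))^2$. The next lemma shows that $\eps_0$ bounds the error of interpolating across one step of recovery. Its first estimate is a form of the Kantorovich inequality.

\begin{lemma}\label{interp}
Let Assumptions \ref{a1} and \ref{a2}b hold. Let $\zero\ll Q\leq P\leq\one$ with $(1-\bar d)P\leq Q$, and let $W=(1-\theta)Q+\theta P$ with $\theta\in[0,1]$. Then
\[
(1-\theta)F_i(Q)+\theta F_i(P)\leq F_i(W)+\frac{\eps_0}{1-\eps_0}(1-W_i)p_i(W).
\]
\end{lemma}
\begin{proof}
Let $X$ equal $P$ with probability $\theta$ and $Q$ otherwise. Write $P_j=(1+a_j)Q_j$, so that $0\le a_j\leq c:=\bar d/(1-\bar d)$. Since $(1+\theta c)^2\geq4\theta(1-\theta)(1+c)$,
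\[
\frac{\E\{X_jX_k\}}{\E\{X_j\}\E\{X_k\}}=1+\frac{\theta(1-\theta)a_ja_k}{(1+\theta a_j)(1+\theta a_k)}\leq1+\frac{c^2}{4(1+c)}=\frac{(2-\bar d)^2}{4(1-\bar d)}=:\Gamma .
\]
This holds for every $\theta$. Hence reweighting any law on $\{Q,P\}$ by one coordinate multiplies the mean of each coordinate by at most $\Gamma$. Reweighting $k-1$ times gives
\[
\E\{X_{j_1}\cdots X_{j_k}\}\leq\Gamma^{k-1}\E\{X_{j_1}\cdots X_{j_{k-1}}\}W_{j_k}.
\]
By induction, $\E\{p_i(X)\}\leq\Gamma^{r(r-1)/2}p_i(W)=p_i(W)/(1-\eps_0)$. Finally, $1-X_i$ and $p_i(X)$ are oppositely ordered, so $\E\{(1-X_i)p_i(X)\}\leq(1-W_i)\E\{p_i(X)\}$.
\end{proof}

\section{Analytical Results}
Proposition \ref{box} provides an invariant box around each linearly stable equilibrium. Proposition \ref{sep} is the main estimate. Theorems \ref{healthy} and \ref{endemic} combine the two.

Let $\bar x$ be an equilibrium and let $\Omega=\{x\in[0,1]^n:F^t(x)\to\bar x\}$ be its true domain of attraction. Fix $v\gg\zero$. For $s\geq0$ put $l=(\bar x-sv)\vee\zero$, $u=(\bar x+sv)\wedge\one$, and
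\[
\psi(s)=\max_i\ \max_{a\in\{l_i,u_i\}}\ \max_{b\in\{p_i(l),p_i(u)\}}\frac{|(1-d_i)a+(1-a)b-\bar x_i|}{v_i}.
\]
With the convention $\inf\emptyset=\infty$, our domains are
\begin{equation}\label{domain}
\cS_t=\{x\in[0,1]^n:\|F^t(x)-\bar x\|_v<\alpha\},\qquad \alpha=\inf\{s>0:\psi(s)\geq s\}.
\end{equation}

\begin{proposition}\label{box}
Under Assumptions \ref{a1} and \ref{a2}a, the sets $\cS_t$ are positively invariant and $\cS_0\subseteq\cS_1\subseteq\dots\subseteq\Omega$. If $\alpha>0$, then $\bar x$ is asymptotically stable. Moreover:
\begin{itemize}
\item[i)] If $\bar x=\zero$ and $\cB v\ll\cD v$, then $\alpha$ is at least the least positive root, over all $i$, of
\[
\textstyle\sum_{k\ge3}s^{k-2}(\cF_kv^{k-1})_i=((\cD-\cB)v)_i.
\]
\item[ii)] Let Assumption \ref{a2}b hold and write $F(\bar x+y)-\bar x=\sum_{k\geq1}\cG_ky^k$. If $\cG_1v\ll v$, then $\alpha$ is at least the least positive root, over all $i$, of $\sum_ks^{k-1}(|\cG_k|v^k)_i=v_i$.
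\end{itemize}
\end{proposition}
\begin{proof}
If $\|x-\bar x\|_v=s$, then $l\leq x\leq u$ and $p(l)\leq p(x)\leq p(u)$. The expression $(1-d_i)a+(1-a)b$ is affine in each variable, so $\|F(x)-\bar x\|_v\leq\psi(s)$. The function $\psi$ is continuous, $\psi(0)=0$, and $\psi(s)<s$ on $(0,\alpha)$. Hence the distance to $\bar x$ decreases to zero along every trajectory in $\cS_0$. This proves the first claims.

For i), use $\psi(s)\leq\max_i((1-d_i)sv_i+p_i(sv))/v_i$. For ii), Assumption \ref{a2}b makes $F_i(l)$ and $F_i(u)$ the extreme corner values, so $\psi(s)\leq\max_i\sum_ks^k(|\cG_k|v^k)_i/v_i$.
\end{proof}

\begin{remark}
Proposition \ref{box} is a weighted form of the maximum-norm argument of \cite{cui}. For $v=\one$, the roots in i) are the radii of Theorems 1 and 5 of \cite{liang}. Those in ii) are the radii of their Theorems 3 and 6, read as radii for the error $x(0)-\bar x$. Thus $\cS_0$ already contains their domains. A suitable $v$ exists as soon as $\bar x$ is linearly stable: take $v=(\cD-\cB)^{-1}\one$ in i) and $v=(I-\cG_1)^{-1}\one$ in ii). We do not assume that $\cF_k$ is irreducible. That hypothesis forces positive entries with indices $(i,j,\dots,j)$, so it excludes every hypergraph whose hyperedges have distinct heads.
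\end{remark}

It remains to decide how large $t$ must be. For $\eps_0<\eps<1$ and $0<\eta\leq1$ define
\begin{equation}\label{horizon}
N=\Big\lceil\frac{n}{\underline d}\ln\frac1{\kappa\eta}\Big\rceil,\qquad
T(\eps,\eta)=m+\Big\lceil\frac{4N}{\eps-\eps_0}\log_2\frac{32}{\eps-\eps_0}\Big\rceil .
\end{equation}

\begin{proposition}[Separation]\label{sep}
Let Assumptions \ref{a1} and \ref{a2}b hold, let $\eps_0<\eps<1$ and $0<\eta\le1$, and put $T=T(\eps,\eta)$. Let $x(t)$ and $y(t)$ be the trajectories of $F$ and $F^+$ from the same initial state. Then either $\|x(t)\|<\eta$ for some $t\leq T$, or there is a vector $z\gg\zero$ such that
\[
x(s)\leq z\leq y(t)\qquad\text{for all }s,t\geq T.
\]
\end{proposition}
\noindent{\bf Proof} See Appendix \ref{app1}.

\begin{remark}
Monotonicity compares $x$ and $y$ only at equal times. Proposition \ref{sep} compares them at all late times. It is a finite-time analogue of Hirsch's limit set dichotomy for cooperative flows \cite{hirsch}, and it borrows from that theory the idea of trading a strict inequality for a shift in time. The slack $\eps d_ix_i$ allows $y$ to dominate the maximum of $x$ over a growing window of past times. The maximum over a long window must at some point be nearly stationary, and this produces $z$.
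\end{remark}

\begin{theorem}\label{healthy}
Consider the system \eqref{model} under Assumptions \ref{a1} and \ref{a2}b, with $\rho(\cD^{-1}\cB)<1$ and $\bar x=\zero$. Choose $v\gg\zero$ with $\cB v\ll\cD v$ and put $\eta=\min\{1,\alpha\min_iv_i\}$. Let $\eps_0<\eps<1$, and let $\Omega^+$ be the true domain of attraction of the healthy state at the recovery rates $(1-\eps)\delta_i$. Then
\[
\Omega^+\subseteq\cS_{T(\eps,\eta)}\subseteq\Omega .
\]
\end{theorem}
\begin{proof}
Proposition \ref{box} gives $\eta>0$ and the second inclusion. If $x(0)\in\Omega^+$, then $y(t)\to\zero$, which excludes the second alternative of Proposition \ref{sep}. Thus $\|x(t)\|<\eta$, and so $x(t)\in\cS_0$, for some $t\leq T$.
\end{proof}

\begin{remark}
In contrast with \eqref{old}, both outcomes of the test are informative. If $x(T)\in\cS_0$, the contagion dies out. If not, it fails to die out once recovery is slower by the factor $1-\eps$. The bistable example of \cite{liang} has $r=2$, $h=0.01$ and $\max_i\delta_i=0.52$. There $\eps_0<7\cdot10^{-6}$, and the same value applies to every network with these three parameters that satisfies our assumptions.
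\end{remark}

The domain of an endemic equilibrium can be bounded both from above and from below, so we perturb the rates in both directions. A superscript $-$ marks quantities computed for $F^-$. Let $\rho^-=\rho(I-h\cD/(1-\eps)+h\cB)$.

\begin{theorem}\label{endemic}
Let $F^-$ satisfy Assumptions \ref{a1} and \ref{a2}b, with $\eps_0^-<\eps<1$ and $\rho^-\neq1$. Let $\bar x$ be an endemic equilibrium of \eqref{model} and let $v\gg\zero$ satisfy $\cG_1v\ll v$. Suppose that $\cS_0$ contains equilibria $\bar x^\pm$ of $F^\pm$, with true domains of attraction $\Omega^\pm$. Then every $x(0)\in\Omega^-\cap\Omega^+$ lies in $\cS_T\subseteq\Omega$, where $T=\max\{T(\eps,\eta),T^-(\eps,\eta)\}$ and
\begin{itemize}
\item[i)] if $\rho^-<1$, $\eta$ is the constant of Theorem \ref{healthy} for $F^-$;
\item[ii)] if $\rho^->1$, $\eta=\min\{\rho^--1,\kappa^-\|x(0)\|\}$.
\end{itemize}
\end{theorem}
\begin{proof}
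Let $x^\pm(t)$ be the trajectories of $F^\pm$ from $x(0)$. We first show that $\|x^-(t)\|\geq\eta$ for all $t$. Since $\cS_0\subseteq\Omega$, we have $\bar x^-\neq\zero$, which settles case i). In case ii), let $e$ be the Perron vector belonging to $\rho^-$, with $\|e\|=1$. As $h\cB e\leq\one$,
\[
F^-(\eta e)\geq\eta(\rho^--\eta)e\geq\eta e.
\]
By \eqref{harnack} and monotonicity, $x^-(t)\geq\eta e$ for $t\geq m^-$. For earlier $t$, the row sums of $C^-$ are below one, so $\|x^-(t)\|\geq\|(C^-)^{m^-}x(0)\|\geq\eta$.

Now $x(t)\geq x^-(t)$ and $(F^-)^+=F$. Apply Proposition \ref{sep} to $F^-$ and to $F$. This gives $x^-(s)\leq x(T)\leq x^+(s)$ for all $s\geq T$, and hence $\bar x^-\leq x(T)\leq\bar x^+$. Since $\cS_0$ is a box, it contains $x(T)$.
\end{proof}

\begin{remark}
The equilibria $\bar x^\pm$ exist if $\frac{\eps}{1-\eps}\max_i(d_i/v_i)\leq s-\psi(s)$ for some $s<\alpha$. Indeed, $F^\pm$ then map the box $[l,u]$ into itself, and Brouwer's theorem applies. For small $s$ both sides of this condition are proportional to $h$. The upper limit on $\eps$ therefore stays fixed as $h\to0$, while the lower limit is $O(h^2)$.
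\end{remark}

\section{Worst-case Examples and Extension to Small Tolerances}
We now ask whether Theorem \ref{healthy} can be strengthened. Throughout this section $\bar x=\zero$. The first result concerns the order of $T$.

\begin{proposition}\label{lower}
Let $0<\eps\leq1/320$, $0<h\leq1/4$, and let $n\geq4$ be even. There is a system with $r=2$ and $\cD=I$ that satisfies Assumptions \ref{a1} and \ref{a2}b and $\cB\one\ll\cD\one$, such that, with $v=\one$,
\[
m=1,\qquad\kappa\eta\geq h\eps^3/n,\qquad\text{and}\qquad\Omega^+\not\subseteq\cS_t\ \text{ for }t\leq\frac{n}{480\,\eps h}.
\]
\end{proposition}
\noindent{\bf Proof} See Appendix \ref{app2}.
\medskip

For these systems and $\eps\geq2\eps_0$, formula \eqref{horizon} gives $T=O\big(\frac{n}{\eps h}\ln\frac{n}{\eps h}\ln\frac1\eps\big)$. Its dependence on $n$, $\eps$ and $h$ is thus optimal up to the two logarithms. Below $\eps_0$ an exponential bound remains available.

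\begin{proposition}\label{expo}
In Theorem \ref{healthy}, every $\eps\in(0,1)$ is allowed if $T$ is replaced by $m+\lceil1/(\eps\underline d\kappa\eta)\rceil^n$.
\end{proposition}
\begin{proof}
Suppose that $x(t)\notin\cS_0$ up to this time. By \eqref{harnack}, $x(t)\geq\kappa\eta\one$ from time $m$ up to this time. The pigeonhole principle gives $m\leq s<t$ in this range with $\|x(s)-x(t)\|\leq\eps\underline d\kappa\eta$. Then $F^+(x(t-1))\geq x(s)$, so $(F^+)^{t-s}(x(s))\geq x(s)\gg\zero$. By monotonicity, $x(0)\notin\Omega^+$.
\end{proof}

The loss of the polynomial bound is a property of the model.

\begin{theorem}\label{floor}
Fix $d\in(0,1/5]$. Among the systems \eqref{model} with $r=2$ and $\bar d=d$ that satisfy Assumptions \ref{a1} and \ref{a2}b, the following occur.
\begin{itemize}
\item[i)] There is a system with a nonempty open set of initial states whose trajectories have no equilibrium as a limit point.
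\item[ii)] There is an $\eps>0$, depending only on $d$, with the following property. For every large $k$ there is a system with $k^3\leq n\leq2k^3+1$ and $\cB\one\ll\cD\one$ such that, with $v=\one$,
\[
m=1,\qquad N\leq n^2,\qquad\text{and}\qquad\Omega^+\not\subseteq\cS_t\ \text{ for }t<(5/4)^k.
\]
\end{itemize}
\end{theorem}
\noindent{\bf Proof} See Appendix \ref{app3}.

\begin{remark}
Part ii) rules out any bound polynomial in $m$, $N$ and $1/\eps$ that is valid for all $\eps>0$. Part i) has no counterpart in the continuous-time model, where almost every trajectory approaches the set of equilibria \cite{hirsch}. The hypergraphs depend on $d$. The mechanism is the locking of front speeds, which is known for coupled map lattices \cite{carretero}. The task here is to realize it with non-negative infection rates, for both ends of a pulse at once.
\end{remark}

\section{Conclusions}
In the monotone regime, the domains \eqref{domain} with horizon \eqref{horizon} contain the cubes of \cite{liang} when $v=\one$, and they recover the true domain of a linearly stable healthy state up to any tolerance $\eps>\eps_0$ in the recovery rates. Under the hypotheses of Theorem \ref{endemic}, the same holds for endemic equilibria. A positive lower limit on the tolerance is necessary for a polynomial horizon. We have not determined its exact size: the tolerance produced in Theorem \ref{floor} is not explicit and may be far below $\eps_0$. Under Assumption \ref{a2}a alone, we prove only the inner estimates of Proposition \ref{box}.

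\begin{thebibliography}{99}
\bibitem{iacopini} I. Iacopini, G. Petri, A. Barrat, and V. Latora, ``Simplicial models of social contagion,'' \emph{Nature Communications}, vol. 10, 2485, 2019.
\bibitem{cisneros} P. Cisneros-Velarde and F. Bullo, ``Multi-group SIS epidemics with simplicial and higher-order interactions,'' arXiv:2005.11404, 2020.
\bibitem{liang} L. Liang, S. Cui, and F. Liu, ``Discrete-time SIS social contagion processes on hypergraphs,'' arXiv:2408.08602, 2024.
\bibitem{cui} S. Cui, G. Zhang, H. Jard\'on-Kojakhmetov, and M. Cao, ``On discrete-time polynomial dynamical systems on hypergraphs,'' arXiv:2403.03416, 2024.
\bibitem{cui26} S. Cui, G. Zhang, H. Jard\'on-Kojakhmetov, and M. Cao, ``Tensor-algebraic framework for nonlinear control: Spectral stability analysis and controller design of polynomial systems,'' arXiv:2611.20679, 2026.
\bibitem{balint} St. Balint, E. Kaslik, A. M. Balint, and A. Grigis, ``Methods for determination and approximation of domains of attraction in the case of autonomous discrete dynamical systems,'' arXiv:math/0410146, 2004.
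\bibitem{serry} M. Serry and J. Liu, ``Underapproximating safe domains of attraction for discrete-time systems using implicit representations of backward reachable sets,'' arXiv:2409.10657, 2024.
\bibitem{sootla} A. Sootla and A. Mauroy, ``Geometric properties of isostables and basins of attraction of monotone systems,'' arXiv:1705.02853, 2017.
\bibitem{galarza} F. Galarza-Jimenez, M. Zamani, and S. Jafarpour, ``Trajectory-based safety of monotone systems: Verification and control synthesis,'' arXiv:2605.16660, 2026.
\bibitem{just} W. Just and G. A. Enciso, ``Analogues of the Smale and Hirsch theorems for cooperative Boolean and other discrete systems,'' arXiv:0711.0138, 2007.
\bibitem{hirsch} M. W. Hirsch, ``Systems of differential equations that are competitive or cooperative. II: Convergence almost everywhere,'' \emph{SIAM J. Math. Anal.}, vol. 16, pp. 423--439, 1985.
\bibitem{carretero} R. Carretero-Gonz\'alez, D. K. Arrowsmith, and F. Vivaldi, ``Mode-locking in coupled map lattices,'' \emph{Physica D}, vol. 103, pp. 381--403, 1997.
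\bibitem{meyn} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Proposition \ref{sep}}\label{app1}
Assume that $\|x(t)\|\geq\eta$ for all $t\leq T$. By \eqref{harnack}, $x(t)\geq\kappa\eta\one$ for $m\leq t\leq T$. Put $\sigma=\eps-\eps_0$. For integers $0\leq w\leq t$ let
\[
u^w(t)=x(t-w)\vee\dots\vee x(t).
\]
Lemma \ref{basic} gives
\begin{equation}\label{window}
(I-h\cD)u^w(t)\leq u^w(t+1)\leq F(u^w(t)),\qquad u^{w+1}(t+1)=u^w(t)\vee u^w(t+1).
\end{equation}

We define a window length $w_t$ and a fractional part $\theta_t\in[0,1)$ for $m\le t\le T$, starting from $w_m=\theta_m=0$. At time $t$ let
\[
\varrho_t=\max_i\frac{u_i^{w_t}(t)-u_i^{w_t}(t+1)}{d_i\,u_i^{w_t}(t)}\leq1 .
\]
If $\varrho_t\leq\sigma$, the construction stops. Otherwise put $\theta'=\min\{1,\theta_t+\sigma/\varrho_t\}$. Let $(w_{t+1},\theta_{t+1})$ be $(w_t,\theta')$ if $\theta'<1$, and $(w_t+1,0)$ if $\theta'=1$. Note that $t-w_t\geq m\geq1$.

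\medskip\noindent\textit{Step 1: $y(t)\geq W(t):=(1-\theta_t)u^{w_t}(t)+\theta_tu^{w_t+1}(t)$.}
This holds at $t=m$, so it suffices to prove $F^+(W(t))\geq W(t+1)$. Drop the index $t$ and write
\[
Q=u^w(t),\quad P=u^{w+1}(t),\quad Q'=u^w(t+1),\quad P'=u^{w+1}(t+1)=Q\vee Q'.
\]
Then $W(t+1)=(1-\theta')Q'+\theta'P'\leq P'$, and $F^+(W)\geq F(Q)\geq Q'$. Fix $i$. If $F_i^+(W)\geq W_i$, then also $F_i^+(W)\geq Q_i$, so $F^+_i(W)\geq P'_i$ as required.

Otherwise $(1-W_i)p_i(W)<(1-\eps)d_iW_i$. By \eqref{window}, Lemma \ref{interp} applies to $Q$ and $P$, and it yields
\[
(1-\theta)Q_i'+\theta P_i'\leq(1-\theta)F_i(Q)+\theta F_i(P)\leq F_i(W)+\eps_0d_iW_i=F_i^+(W)-\sigma d_iW_i .
\]
Moreover, $(\theta'-\theta)(P_i'-Q_i')\leq(\sigma/\varrho)\varrho d_iQ_i\leq\sigma d_iW_i$. Adding the two inequalities gives $W_i(t+1)\leq F_i^+(W)$.

\medskip\noindent\textit{Step 2: long windows decay slowly on average.}
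Suppose that $w_b\geq L$ and that the construction does not stop at any of the times $b,\dots,b+L-1$. We claim that
\begin{equation}\label{block}
\sum_{t=b}^{b+L-1}\varrho_t\leq2N .
\end{equation}
For $a\le b$ put $M(a)=x(a)\vee\dots\vee x(b)$. Take $t$ in the block and let $a=t-w_t\leq b-1$. Let $i$ attain the maximum defining $\varrho_t>0$. The window maximum of coordinate $i$ drops, so $u_i^{w_t}(t)=x_i(a)\leq M_i(a)$. Also $u_i^{w_t}(t+1)\geq M_i(a+1)$. Therefore
\[
\underline d\,\varrho_t\leq1-\frac{M_i(a+1)}{M_i(a)}\leq\sum_j\ln\frac{M_j(a)}{M_j(a+1)} .
\]
Since $\sigma/\varrho_t<1$, the length $w_t$ never increases at two consecutive steps. Hence each value of $a$ occurs at most twice. The right-hand side is non-negative, and its sum over $a\le b-1$ telescopes to at most $\sum_j\ln(1/x_j(b))\leq\underline dN$. This proves \eqref{block}.

\medskip\noindent\textit{Step 3: the stopping time.}
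The increments $\sigma/\varrho_t$ used for one increase of $w$ sum to less than $2$, and those of an unfinished increase sum to less than $1$. Thus $w$ grows by at least $L$ over any stretch of time on which they sum to at least $2L$. As $\varrho_t\leq1$, we reach $w\geq N$ within $2N/\sigma+N$ steps, unless the construction stops earlier.

Once $w\geq L$, \eqref{block} and the Cauchy--Schwarz inequality show that each block of $L$ steps contributes at least $\sigma L^2/(2N)$. Hence $w\geq2L$ after $\lceil4N/(\sigma L)\rceil$ blocks, that is, after at most $4N/\sigma+L$ steps.

Let $q=\lceil\log_2(2/\sigma)\rceil$. After $q$ doublings, $w\geq L:=2^qN\geq2N/\sigma$. A further block of $L$ steps with $\varrho_t>\sigma$ would contradict \eqref{block}. So the construction stops at a time $t_0$ with
\[
t_0-m\leq\frac{2N}\sigma+\frac{4qN}\sigma+2^{q+1}N\leq\frac{(10+4q)N}{\sigma}\leq T-m-\frac{2N}{\sigma}.
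\]
In particular, all the times used above are at most $T$.

\medskip\noindent\textit{Step 4: the separating vector.}
Let $z^0=u^{w_{t_0}}(t_0)$, so that $x(t_0)\leq z^0\leq y(t_0)$. From $\varrho_{t_0}\leq\eps$ and \eqref{window} we get $F^+(z^0)\geq z^0$. The sequence $z^{j+1}=F^+(z^j)$ is therefore nondecreasing, and $x(t_0+j)\leq z^j\leq y(t_0+j)$.

Whenever $F(z^j)\leq z^j$ fails, some coordinate grows by a factor greater than $1+\eps\underline d\geq e^{\eps\underline d/2}$. Since $\kappa\eta\one\leq z^j\leq\one$, this happens at most $2N/\eps$ times. Hence some $z=z^j$ with $t_0+j\leq T$ satisfies $F(z)\leq z\leq F^+(z)$. By monotonicity, $x$ stays below $z$ and $y$ stays above $z$ from time $t_0+j$ on. \hfill$\square$

\subsection{Proof of Proposition \ref{lower}}\label{app2}
Arrange the agents in $n/2$ layers of two. Put $\beta_{ij}=\eps^2/n$ for all $i\neq j$, and add $1-4\eps$ when $i$ and $j$ share a layer. Give each agent of layer $\ell\geq2$ the further infection rate $2x_jx_{j'}$, where $j,j'$ form layer $\ell-1$. Then $d_i+p_i(\one)\leq h(4-4\eps+\eps^2)<1$, $m=1$ and $\kappa\geq h\eps^2/n$. Proposition \ref{box} gives $\alpha\geq\eps$. We start from $\one$, so the two agents of layer $\ell$ always have a common value $x_\ell$.

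The trajectory of $F^+$ decreases to an equilibrium with layer values $L_\ell$. With $L_0=0$ and $L=\max_\ell L_\ell$, we have
\[
3\eps L_\ell\leq2L_{\ell-1}^2+\eps^2L .
\]
Induction gives $L_\ell\leq\eps$. Then $3\eps L\leq(2\eps+\eps^2)L$, so $L=0$. Thus $\one\in\Omega^+$.

For $F$, monotonicity gives, with $x_0=0$ and for any $0\le s\leq x_\ell(t)$,
\[
x_\ell(t+1)\geq s+h\big[2(1-s)x_{\ell-1}(t)^2-(4\eps+s)s\big].
\]
The bracket is non-negative if $x_{\ell-1}\geq16\eps$ and $s\leq20\eps$, because $512(1-20\eps)\geq480$. Applied to the state $16\eps\one$, this shows $\alpha\leq16\eps$. It also shows that layer $\ell$ stays at least $20\eps$ as long as layer $\ell-1$ has stayed at least $16\eps$. During the next $j$ steps layer $\ell$ is at least $20\eps(1-24\eps h)^j$, which is at least $16\eps$ for $j\leq K:=\lfloor1/(120\eps h)\rfloor$. By induction, $x_\ell(t)\geq16\eps$ for $t\leq\ell K$. Hence $\one\notin\cS_t$ for $t\leq nK/2$, and $nK/2\geq n/(480\eps h)$. \hfill$\square$

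\subsection{Proof of Theorem \ref{floor}}\label{app3}
We specify $d_i$ and $p_i$ directly, since only these enter \eqref{model}. We first build an infinite lattice with exact rising and falling fronts. A Melnikov-type perturbation then locks both fronts at one site per step. Finally, we place pulses on rings of coprime lengths, a standard device for producing long periods.

\medskip\noindent\textit{Step 1: exact fronts.}
For a polynomial $g$ in variables $(s_j)_{j\in\mathbb Z}$ and a sequence $u$, let $g[u]_i$ be the value of $g$ at $s_j=2u_{i+j}$. For a large integer $J$ put
\[
\lambda=2^{1/J},\quad\mu=2^{-1/(2J)},\quad X=s_{-J},\quad Y=s_1,\quad Z=s_{2J}.
\]
Define
\[
\Phi(u)_i=(1-d)u_i+(1-u_i)f[u]_i,\qquad f=c_1X+c_2Z+c_3XZ+c_4Y+c_5YZ,
\]
where the coefficients solve
\begin{equation}\label{coef}
\begin{gathered}
c_4+\frac{4c_5}{4-\lambda}=\frac{\lambda-1}{2\lambda-1},\qquad c_4-\frac{c_5}{2\mu-1}=\frac{\mu-1}{2\mu-1},\\
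c_2=\frac{c_3}7+\frac{\lambda c_5}{4-\lambda},\qquad c_1=\frac{c_3}{\sqrt8-1},\qquad c_1+\dots+c_5=d .
\end{gathered}
\end{equation}
As $J\to\infty$,
\[
c_4\sim\tfrac27(1-\mu),\qquad c_5\sim\tfrac97(1-\mu),\qquad c_3\to d\Big(\frac87+\frac1{\sqrt8-1}\Big)^{-1}>\frac d2.
\]
Fix $J$ so that all $c_j$ are positive and $\Lambda:=c_1+c_2+c_4<d/2$. On constant sequences $\Phi$ acts as
\[
\varphi(s)=(1-d)s+(1-s)\big(2\Lambda s+4(d-\Lambda)s^2\big).
\]
This map fixes $0$ and $1/2$, with $\varphi'(0)=1-d+2\Lambda<1$ and $\varphi'(1/2)=1-\Lambda<1$. Also $d+f[\one]_i=5d-2\Lambda<1$.

We claim that, for $\nu\in\{\lambda,\mu\}$ and every real $\tau$,
\begin{equation}\label{front}
u_i=\frac12\cdot\frac{\nu^{i+\tau}}{1+\nu^{i+\tau}}\qquad\text{satisfies}\qquad\Phi(u)_i=u_{i+1}.
\end{equation}
Call this front rising if $\nu=\lambda$ and falling if $\nu=\mu$. Put $z=\nu^{i+\tau}$, and call $A/(1-A)$ the odds of $A$. The odds of $(X,Y,Z)$ are $(z/2,\lambda z,4z)$ on a rising front and $(\sqrt2z,\mu z,z/2)$ on a falling one. The number $S=u_i/(1-u_i)$ has odds $z/2$, so it equals $X$ in the first case and $Z$ in the second. If the odds of $A'$ are $c$ times those of $A$, then $(c-1)AA'=cA-A'$. Hence the value of $f$ required by \eqref{front} is
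\[
\tfrac12Y(1+S)-(1-d)S=dS+\frac{\nu-1}{2\nu-1}(Y-S).
\]
The same identity gives
\begin{align*}
XZ&=\frac{8X-Z}7,& YZ&=\frac{4Y-\lambda Z}{4-\lambda}&&\text{(rising)},\\
XZ&=\frac{\sqrt8Z-X}{\sqrt8-1},& YZ&=\frac{2\mu Z-Y}{2\mu-1}&&\text{(falling)}.
\end{align*}
By the first four equations of \eqref{coef}, $f$ differs from the required value by a constant multiple of $S$. By the last equation, the difference vanishes as $z\to\infty$. This proves \eqref{front}.

\medskip\noindent\textit{Step 2: response to a perturbation.}
Fix a front $u$ and define the matrix $K$ by $(Kw)_{i+1}=(D\Phi(u)w)_i$. It is bounded, banded and non-negative. Its entries at offsets $-1$, $0$ and $2J-1$ are positive, so it is irreducible and aperiodic. Differentiating \eqref{front} shows that $e=|\partial_\tau u|$ is bounded and positive, with $Ke=e$. Thus $P_{ij}=K_{ij}e_j/e_i$ is stochastic. Put $V_i=\|e\|/e_i\geq1$. Then $(PV)_i=(K\one)_iV_i$, and the row sums of $K$ tend to $\varphi'(0)$ and $\varphi'(1/2)$ at the two ends of the lattice.

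We use the geometric ergodic theorem \cite[Theorems 15.0.1 and 16.0.1]{meyn} in the following form. Let $P$ be an irreducible aperiodic chain on a countable set. Let $V\geq1$ have $PV$ finite and $PV\leq\vartheta V$ outside a finite set, with $\vartheta<1$. Then there are a positive stationary law $\pi$ with $\pi(V)<\infty$ and constants $c<\infty$, $\vartheta_1<1$ such that $|P^tb-\pi(b)|\leq c\vartheta_1^tV$ whenever $|b|\leq V$.

Let $\omega$ be the positive probability vector with $\omega_i$ proportional to $(1-u_i)\pi_{i+1}/e_{i+1}$. For a polynomial $g$ put
\[
L(g)=\sum_i\omega_i\,g[u]_i,\qquad\gamma_{i+1}=(1-u_i)\big(g[u]_i-L(g)\big).
\]
Then $\gamma$ is bounded and $\pi(\gamma/e)=0$. Since $K^t\gamma=e\,P^t(\gamma/e)$, the series $w=\sum_{t\geq0}K^t\gamma$ converges uniformly, and $w-Kw=\gamma$. Let $\Phi_\zeta$ be $\Phi$ with $f$ replaced by $f+\zeta g$. Taylor expansion shows that $U=u+\zeta w$ satisfies, uniformly in $i$,
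\begin{equation}\label{defect}
\Phi_\zeta(U)_i-U_{i+1}=\zeta(1-u_i)L(g)+O(\zeta^2).
\end{equation}

\medskip\noindent\textit{Step 3: choice of the perturbation.}
The function $\Sigma_\nu(\tau)=\sum_i\nu^{i+\tau}/(1+\nu^{i+\tau})^2$ is not constant on $\mathbb R$, because it extends meromorphically with a pole where $\nu^\tau=-1$. Choose rising fronts $u^1,u^2$ with different values of $\Sigma_\lambda$, and falling fronts $u^3,u^4$ with different values of $\Sigma_\mu$. Let $L_1,\dots,L_4$ be their functionals.

For $R\geq2J$, let $\mathcal P_R$ be the space of polynomials of degree at most two in $s_{-R},\dots,s_R$ without constant term. Let $\mathcal O_R\subset\mathcal P_R$ be the open set on which every monomial absent from $f$ has a positive coefficient. Let $E_R\subset\mathcal P_R$ be the common kernel of $L_1+L_2$ and $L_3+L_4$. Consider
\[
g_r=Z(1-X)-8X(1-Z),\qquad g_f=X(1-Z)-\sqrt8\,Z(1-X).
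\]
The first vanishes on rising fronts and is negative on falling ones. The second vanishes on falling fronts and is negative on rising ones. Both use only monomials of $f$. Adding suitable multiples of them to an element of $\mathcal O_R$ shows that $E_R\cap\mathcal O_R\neq\emptyset$.

Suppose that $L_1$ vanishes on $E_R$ for infinitely many $R$. On each such $\mathcal P_R$ it is then a linear combination of $L_1+L_2$ and $L_3+L_4$. Testing with $g_r$ and $g_f$ shows that $L_1=\varkappa L_2$, where $\varkappa=L_1(g_f)/L_2(g_f)$ is independent of $R$. Testing with $s_R$ and letting $R\to\infty$ gives $\varkappa=1$. Testing with $\sum_{|j|\leq R}s_j(1-s_j)$ then shows, by monotone convergence, that $u^1$ and $u^2$ have the same value of $\Sigma_\lambda$. This is a contradiction. The same argument, with $s_{-R}$, applies to $L_3$.

For large $R$ we can therefore fix $g\in E_R\cap\mathcal O_R$ with $L_1(g)\neq0\neq L_3(g)$. After relabelling,
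\[
L_1(g),L_3(g)>0>L_2(g),L_4(g).
\]
For small $\zeta>0$, all coefficients of $f+\zeta g$ are positive and Assumption \ref{a2}b holds. Moreover, $\Phi_\zeta$ is monotone on sequences with values in $[-\zeta_0,1]$, for some $\zeta_0>0$ independent of $\zeta$. This is because the linear coefficient of each variable is at least a fixed fraction of the quadratic coefficients involving that variable. The restriction $\varphi_\zeta$ of $\Phi_\zeta$ to constants has fixed points $0$ and $a=1/2+O(\zeta)$, with slope uniformly below one near them.

Let $U^1,\dots,U^4$ be the profiles from Step 2 and put $\xi=\zeta\min_q|L_q(g)|/4$. By \eqref{defect}, the defect $\Phi_\zeta(U)_i-U_{i+1}$ is at least $2\xi-O(\zeta^2)$ for $U^1,U^3$, and at most $-2\xi+O(\zeta^2)$ for $U^2,U^4$. By monotonicity, the supremum of $U^1$ and its upper limit at its low end both satisfy $\varphi_\zeta(s)>s$. They lie within $O(\zeta)$ of $a$ and $0$, respectively. Hence $U^1<a$ everywhere and $U^1<0$ far out at the low end, and the same is true of $U^3$. Likewise, $U^2$ and $U^4$ are positive everywhere and exceed $a$ far out at the high end.

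\medskip\noindent\textit{Step 4: rings, and part i).}
Consider $\Phi_\zeta$ on $\mathbb Z/\ell\mathbb Z$. Build $\underline U$ by centering $U^1$ at $\lfloor\ell/8\rfloor$ and $U^3$ at $\lfloor3\ell/8\rfloor$. On each of the two arcs between the centers, pass from one profile to the other with weights that vary linearly across the middle third. Build $\overline U$ in the same way from $U^2$ at $0$ and $U^4$ at $\lfloor\ell/2\rfloor$.

Where two profiles are mixed, they differ by $O(\zeta)+o(1)$ as $\ell\to\infty$, and the weights vary by $O(1/\ell)$ over the range $R$. The defect of the mixture is thus the mixture of the defects, up to $O(\zeta^2)+o(1)$. For fixed small $\zeta$ and all large $\ell$ we obtain
\begin{equation}\label{ring}
\Phi_\zeta(\underline U)_i\geq\underline U_{i+1}+\xi,\qquad\Phi_\zeta(\overline U)_i\leq\overline U_{i+1}-\xi .
\end{equation}
Also, $\underline U\geq1/3$ on at least $\ell/5$ sites, and $\overline U=O(\zeta)$ on $[9\ell/16,15\ell/16]$. Let $x^\circ$ equal $a$ on $[\ell/16,7\ell/16]$ and $0$ elsewhere. The end of Step 3 gives $\underline U\ll x^\circ\ll\overline U$.

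The ring satisfies Assumptions \ref{a1} and \ref{a2}b. By \eqref{ring}, every trajectory starting near $x^\circ$ obeys $\underline U_{i+t}\leq x_i(t)\leq\overline U_{i+t}$. In any $\ell$ consecutive steps, each coordinate therefore takes a value at least $1/3$ and a value $O(\zeta)$. By continuity, no limit point is an equilibrium. This proves i).

\medskip\noindent\textit{Step 5: part ii).}
Put $\eps=\xi/2$. For large $k$, the prime number theorem provides $k$ distinct primes in $[k^2,2k^2]$. Take one ring of each of these lengths, and call its site $0$ its marker. Add one agent $*$, with
\[
d_*=\frac{\xi}{18k},\qquad p_*(x)=\frac1{2k}\sum_{\text{markers }j}x_j^2 .
\]
Multiply every linear infection term of every ring by $x_*$. Then add the pairwise rates $h\beta_{ij}=n^{-2}$ for all $i\neq j$.

We have $k^3\leq n\leq2k^3+1$ and $r=2$. For large $k$, Assumptions \ref{a1} and \ref{a2}b hold, $\cB\one\ll\cD\one$, $m=1$ and $\kappa=n^{-2}$. By Proposition \ref{box}, the radius $\alpha$ is at least $c/k$ for both $F$ and $F^+$, with $c>0$ independent of $k$. Hence $N=O(nk\ln n)\leq n^2$. Also $F_*(\one/2)>1/2$, so $\alpha\leq1/2$. Start with $x_*=1$ and with a rotated copy of $x^\circ$ on each ring.

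We first show that the trajectory of $F$ survives for a long time. Choose the rotations independently and uniformly. At a given time, the probability that the rotating profile $\underline U$ is below $1/3$ at all $k$ markers is at most $(4/5)^k$. Let $t_1$ be the largest integer below $(5/4)^k$. By the union bound, we can fix the rotations so that this happens at none of the times $0,\dots,t_1-1$.

While $x_*\geq1-\xi$, the ring updates are at least $\Phi_\zeta-\xi$, so \eqref{ring} keeps the rings above their lower profiles. While some marker is at least $1/3$, we have $p_*\geq1/(18k)$, which preserves $x_*\geq1-\xi$. By induction, $x_*(t)\geq1-\xi>\alpha$ for $t\leq t_1$. Thus $x(0)\notin\cS_t$ for $t<(5/4)^k$.

It remains to show that the trajectory $y$ of $F^+$ dies out. Its ring updates are at most $\Phi_\zeta+\eps d+1/n\leq\Phi_\zeta+\xi$, so the rings stay below their upper profiles forever. Since $\varphi'(0)<1$, if the ring sites within distance $R$ of a given site are at most $s=O(\zeta)$, its next value is at most $\vartheta s+1/n$, with a fixed $\vartheta<1$. Apply this over $k$ steps, noting that $Rk=o(\ell)$. For $t\geq k$, a marker is then $O(k^{-3})$ whenever its position in the rotating profile lies in $[5\ell/8,7\ell/8]$.

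By the Chinese remainder theorem, this holds for all markers together during some stretch of at least $k^2/5$ steps. On that stretch,
\[
y_*(t+1)\leq\big(1-(1-\eps)d_*\big)y_*(t)+O(k^{-3}),
\]
so $y_*=O(k^{-2})$ throughout its second half. Let $s(t)$ be the maximum of $y(t)$ over all ring sites. On the second half, monotonicity and $4s(1-s)\leq1$ give
\[
s(t+1)\leq\big(1-\Lambda+O(\zeta)+O(k^{-2})\big)s(t)+1/n .
\]
At the end of the stretch, $\|y\|=O(k^{-2})<c/k$. Proposition \ref{box} now gives $y(t)\to\zero$, that is, $x(0)\in\Omega^+$. \hfill$\square$

\end{document}
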